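# Newton Boosting Trees with a Fixed Learning Rate: A Necessary and Sufficient Condition for Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton boosting is run with a fixed learning rate on many different losses, yet its convergence theory requires strong convexity or a modified step. We determine the smooth scalar losses with positive curvature for which the unmodified algorithm converges globally. All sufficiently small learning rates work, independently of the data, if and only if the second derivative of the loss is a Muckenhoupt $A_1$ weight on intervals no longer than the largest Newton step. Under this condition, Hessian-dominated losses converge linearly without strong convexity or a Lipschitz gradient. Without it, greedy trees of any depth have periodic orbits at every small learning rate, whatever the static $\ell_2$-regularization. For example, every Tweedie loss with power strictly between 1 and 2 satisfies the condition. The two endpoints, the Poisson and gamma losses, cycle at every learning rate in $(0,1]$, although exact Newton's method converges globally on both.

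## 1 Introduction

Gradient Boosting Decision Tree (GBDT) libraries such as XGBoost [3] and LightGBM [4] accept a user-defined loss through its first two derivatives. Each iteration grows a tree, takes a Newton step in every leaf, and shrinks that step by a fixed learning rate $\eta$. The same recipe is applied to regression, classification, counts and insurance claims.

Zozoulenko, Falkowski, Cass and Gonon [1] analyze this algorithm as Restricted Newton Descent. They prove a linear rate for $\eta<2\mu/S$ when the loss is $S$-smooth, $\mu$-strongly convex and Hessian-dominated. They also show that exact Newton's method diverges when the *Newton drift* $l'/l''$ grows too quickly. Many standard losses, including the Poisson, gamma, Tweedie and quartic losses, fall under neither result. We ask where the boundary lies: **for which losses can the learning rate of Newton boosting be chosen before seeing the data?**

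The answer differs from the one for Newton's method. A leaf moves all of its samples by the same amount, so one sample can be made to take a step that suits another. The loss must therefore tolerate, at every point, a step as long as its drift at any other point. This requirement turns out to be a classical condition from harmonic analysis.

**Contributions:**

- We associate a **critical learning rate** $\eta_*$ with each loss. We prove that $\eta_*>0$ if and only if $l''$ is an **$A_1$ weight at the scale of the Newton drift** (Theorem 3.3).
- Below $\eta_*$ we prove global convergence, with a linear rate for Hessian-dominated losses (Theorem 3.4). This extends the rate of [1] to losses that are neither smooth nor strongly convex.
- Above $\eta_*$ we turn a single overshooting leaf into a **periodic orbit**. This makes $\eta_*$ the exact threshold for round-robin stumps (Theorem 4.1). It also shows that the $A_1$ condition is necessary for greedy or optimal trees of any depth to converge at small learning rates (Theorem 4.3).
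- We compute or estimate $\eta_*$ for standard losses (Proposition 5.1). For $(1+(u-y)^2)^{p/2}$ it equals $2(p-1)$ when $1\le p\le2$, and drops to $0$ as soon as $p>2$.

### 1.1 Related Literature

**Newton Boosting:** LogitBoost and Gentle AdaBoost were introduced in [5], which notes that the updates of the latter are bounded. Linear rates are known with probability clamping [6] or strong convexity [1, 7]. Global $\mathcal O(1/k^2)$ rates use gradient regularization [1] or adaptive damping [2]. The recent paper [2] describes the guarantees for the unmodified algorithm as limited to the strongly convex case. Delong et al. [8] characterize the fitting weights that make a tree a descent direction, and treat the step size as a separate issue. We know of no earlier characterization of the losses for which a fixed learning rate converges.

**Damped Newton Methods:** Hessian stability [9] and relative smoothness [10] are sufficient conditions for constant-step Newton methods. Their constants are taken over a sublevel set, and so depend on the data. The quantity $\eta_\circ$ below is a global form of the relative smoothness bound, and its sufficiency is the argument of [10]. The new points are necessity, and the fact that trees tolerate losses with $\eta_\circ=0$. The class $A_1$ is due to Muckenhoupt [11], and its local version is studied in [12].

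**Non-convergence:** One-dimensional divergence of Newton's method is classical; see [1, Appendix D]. Our Lemma B.2 is the standard two-cycle argument for interval maps [13]. Schulte and Rügamer [14] observe oscillations in first-order Poisson boosting, and Goujaud et al. [15] use cycles to disprove convergence of first-order methods. Our main construction also applies when every one-dimensional Newton iteration converges.

## 2 Newton Boosting as Restricted Newton Descent

We use the framework of [1] with scalar predictions. Primes denote derivatives of the loss $l:\mathbb R\times\mathcal Y\to\mathbb R$ in its first argument. The following assumption holds throughout.

**Assumption 2.1.** Each $l(\cdot,y)$ is $C^3$ and bounded below, with $l''>0$. The derivative $l'$ takes both signs on $\mathbb R\times\mathcal Y$.

### 2.1 The Algorithm

A dataset consists of inputs $x_i\in\mathbb R^q$, targets $y_i$ and initial predictions $o_i\in\mathbb R$, called offsets. On the space $\mathcal H=\mathcal L^2(\widehat\nu_{X,N})$ of functions of the inputs, we minimize
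$$L(F)=\frac1N\sum_{i=1}^N l\big(o_i+F(x_i),y_i\big),\qquad L_\star=\inf_{\mathcal H}L,$$
starting from $F_0=0$. For losses that depend only on $u-y$, and for the gamma loss, the offsets can be absorbed into the targets.

For a leaf $I$, let $G_I$ and $H_I$ be the sums of $l'$ and $l''$ over its samples at the current iterate. Given a static regularization $\lambda\ge0$, the tree at iteration $k$ and its **score** are
$$f^w_{k+1}=-\sum_I\frac{G_I}{H_I+\lambda}\mathbf 1_I,\qquad \Gamma_k=\frac1N\sum_I\frac{G_I^2}{H_I+\lambda}.$$
The update is $F_{k+1}=F_k+\eta f^w_{k+1}$. Splits are axis-aligned, and we consider three rules for choosing them.

- **Optimal trees** maximize the score over all trees of depth at most $d$.
- **Greedy trees** recursively take the split that increases the score most, if any does, up to depth $d$.
- **Round-robin stumps** visit the features cyclically, as in [16], and take the best split on the current feature. A constant feature gives no split.

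### 2.2 Convergence and Cycles

Let $H_k=\nabla^2L(F_k)$, and let $f_{k+1}=-H_k^{-1}\nabla L(F_k)$ be the exact Newton direction. For $\lambda=0$, the tree is the $H_k$-orthogonal projection of $f_{k+1}$ onto the functions that are constant on its leaves. Hence
$$\Gamma_k=\Theta_k^2\,\|f_{k+1}\|_{H_k}^2,\tag{1}$$
where $\Theta_k$ is the Hessian-induced cosine angle of [1].

The loss is **Hessian-dominated** with constant $c>0$ if $(l')^2/l''\ge c\,(l-\inf_u l(u,y))$ everywhere. For pairwise distinct inputs, summing over the samples gives
$$\|f_{k+1}\|_{H_k}^2\ge c\,(L(F_k)-L_\star).\tag{2}$$

**Definition 2.2.** A dataset is **regular** if $L$ has a minimizer and the stumps span $\mathcal H$. Fix the loss, the tree rule, $\lambda$ and $\eta$. The scheme **converges globally** if $L(F_k)\to L_\star$ on every regular dataset. It **cycles** if, on some regular dataset, the iterates are periodic and $L(F_k)=L(F_0)>L_\star$ for all $k$.

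Regularity ensures that a failure to converge is caused by the algorithm, since the ensemble is able to represent the optimum.

## 3 Convergence for Losses with $A_1$ Hessians

### 3.1 The Critical Learning Rate

A **leaf loss** is a nonempty finite sum $\phi(s)=\sum_i l(o_i+s,y_i)$. Its Newton direction and squared Newton decrement are
$$w_\phi=-\phi'/\phi'',\qquad \Delta_\phi=(\phi')^2/\phi''.$$

**Definition 3.1.** The **critical learning rate** of $l$ is
$$\eta_*=\sup\big\{\eta\ge0:\ \phi(s+\eta w_\phi(s))\le\phi(s)\text{ for all leaf losses }\phi\text{ and all }s\big\}.$$

This definition concerns a single step and ranges over all leaves. We relate it to a condition on individual samples here, and to the long-run dynamics in Section 4.

**Definition 3.2.** The **drift radius** of $l$ is $R=\sup|l'|/l''\in(0,\infty]$. The **$A_1$ constant** of $l$ is
$$A=\sup_{y}\ \sup_{0<|J|\le R}\ \frac{\frac1{|J|}\int_J l''(u,y)\,du}{\min_{u\in J}l''(u,y)}\in[1,\infty],$$
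where $J$ ranges over compact intervals.

For $R=\infty$, finiteness of $A$ is Muckenhoupt's $A_1$ condition, uniformly in $y$. It allows $l''$ to decay like $|u|^{-\alpha}$ with $0\le\alpha<1$, but forbids $l''$ from tending to infinity. For $R<\infty$ the condition is local and allows exponential growth.

We also need the threshold for global quadratic majorization,
$$\eta_\circ=\inf_{u,\,y,\,t\ne0}\ \frac{t^2\,l''(u,y)}{l(u+t,y)-l(u,y)-t\,l'(u,y)}.$$
The proofs for this section are in Appendix A.

**Theorem 3.3 (Characterization).** We have $\eta_*>0$ if and only if $A<\infty$, and
$$\min\{1,2/A\}\le\eta_*\le2 .$$
If $R=\infty$, then $\eta_*=\eta_\circ$ and $2/A\le\eta_*\le4/A$. If $R<\infty$, then $\eta_\circ=0$.

### 3.2 Decrease in Loss

**Theorem 3.4 (Global Rate).** Let $0<\eta<\eta_*$. Set $\kappa=1$ if $R=\infty$, and $\kappa=1/(4A)$ otherwise. For every dataset, every $\lambda\ge0$ and every choice of splits,
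$$L(F_k)-L(F_{k+1})\ \ge\ \kappa\,\eta\Big(1-\frac\eta{\eta_*}\Big)\Gamma_k.\tag{3}$$
All three tree rules converge globally. If $\lambda=0$ and (2) holds, then
$$L(F_{k+1})-L_\star\le\Big(1-c\,\kappa\,\Theta_k^2\,\eta\Big(1-\frac\eta{\eta_*}\Big)\Big)\big(L(F_k)-L_\star\big).$$

**Remark 3.5.** An $S$-smooth and $\mu$-strongly convex loss has $R=\infty$ and $\eta_*=\eta_\circ\ge2\mu/S$. For trees and the losses considered here, Theorem 3.4 therefore contains Global Rate I of [1], including its constant.

The theorem of [1] holds for arbitrary weak learner families closed under scalar multiplication, which may change between iterations. That generality is impossible above $\eta_\circ$. In particular, the case $R<\infty$ depends on the learners being piecewise constant.

**Proposition 3.6.** Let $\eta_\circ<\eta<2$. There are a dataset with distinct inputs and a periodic sequence of lines $\mathcal F_k\subset\mathcal H$ for which the Newton steps restricted to $\mathcal F_k$ form a nonconstant periodic orbit with $\inf_k\Theta_k>0$.

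## 4 Cycles Above the Critical Learning Rate

An overshooting step does not by itself prevent convergence. On the Poisson loss $e^s-s$, Newton's method can overshoot by an arbitrarily large amount and still converges from every starting point. We show that boosting can repeat the overshoot forever. The proofs are in Appendix B.

### 4.1 The Construction

Take $n+1$ one-hot inputs, each carrying a translate of the same leaf loss $\phi$. Place them at equally spaced positions $s_j=s_0+jt/n$, where $t=\eta w_\phi(s_0)$.

The stump that isolates the input at $s_0$ moves it to $s_n$. If the other leaf moves by exactly $-t/n$, the positions are permuted and the process repeats. As $n\to\infty$, this requirement becomes $\int_{s_0}^{s_0+t}\phi'=0$. So we need a Newton step that leaves $\phi$ unchanged, and one exists between any overshooting point and the minimizer.

**Theorem 4.1 (Cycles I).** For every $\eta\in(\eta_*,2)$ and $\lambda\ge0$, round-robin stumps cycle.

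By Theorem 3.4, $\eta_*$ is thus the exact threshold for this rule, for every loss.

### 4.2 Greedy and Optimal Trees

The other two rules choose their own splits, so we must also show that the input at $s_0$ has the best score. This can fail when $\phi''$ is very small at another position. For small $\eta$, we show that such a failure produces a second kind of obstruction.

**Definition 4.2.** A leaf loss $\phi$ **rebounds** at rate $\theta>0$ if there are $a<b$ with $a+\theta w_\phi(a)>b$ and $b+\theta w_\phi(b)<a$.

**Theorem 4.3 (Cycles II).** Greedy and optimal trees cycle, for every depth $d\ge1$ and every $\lambda\ge0$, in each of the following cases.

1. $A=\infty$ and $0<\eta<\eta_0$, where $\eta_0>0$ depends only on $l$.
2. Each $l''(\cdot,y)$ is convex and $\eta_*<\eta\le1$.
3. Some leaf loss rebounds at rate $\eta<2$. This holds for all $\eta\in(0,2)$ if each $l(\cdot,y)$ is Lipschitz.

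The orbits do not depend on how ties are broken.

Theorems 3.3, 3.4, 4.1 and 4.3 together answer the question from the introduction.

**Corollary 4.4 (Dichotomy).** Fix any of the three tree rules, any depth and any $\lambda\ge0$. If $A<\infty$, Newton boosting converges globally for every $0<\eta<\min\{1,2/A\}$. If $A=\infty$, it cycles for every sufficiently small $\eta>0$.

The constructions use repeated inputs. For stumps these can be removed.

**Proposition 4.5.** Let $d=1$ and $\lambda=0$. In each case of Theorem 4.3, a periodic orbit with constant loss above $L_\star$ also exists on a dataset with pairwise distinct inputs. On this dataset the stumps span $\mathcal H$, and $\inf_k\Theta_k>0$.

This identifies the weakest hypotheses under which a rate of the form proved in [1] can hold.

**Corollary 4.6.** Consider optimal stumps with $\lambda=0$. The following are equivalent.

1. There are $\eta,\rho>0$ such that $L(F_{k+1})-L_\star\le(1-\rho\,\Theta_k^2)(L(F_k)-L_\star)$ at every non-optimal iterate, on all datasets with distinct inputs.
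2. The loss is Hessian-dominated and $A<\infty$.

## 5 Practical Considerations

### 5.1 Standard Losses

Write $r=u-y$. With a logarithmic link, the Poisson loss is $e^u-yu$ for $y\ge0$, and the gamma loss is $u+ye^{-u}$ for $y>0$. The Tweedie loss with power $\xi\in(1,2)$ is
$$l(u,y)=\frac{e^{(2-\xi)u}}{2-\xi}+\frac{y\,e^{-(\xi-1)u}}{\xi-1},\qquad y\ge0 .$$
Set $\beta=\min\{\xi-1,2-\xi\}$.

**Proposition 5.1.** The following table holds for every depth and every $\lambda\ge0$.

| Loss | $\eta_*$ | Greedy or optimal trees, $\eta\in(0,1]$ |
|---|---|---|
| Exponential $e^{-yu}$, $y=\pm1$ | $2$ | converge globally |
| $(1+r^2)^{p/2}$, $1<p\le2$ | $2(p-1)$ | converge globally below $\eta_*$, cycle above |
| Tweedie, $1<\xi<2$ | $\ge\beta\log\frac1\beta$ | converge globally below $\eta_*$, cycle above |
| $(1+r^2)^{p/2}$, $p>2$ | $0$ | cycle for all small $\eta$, and for all $\eta$ if $p=4$ |
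| Poisson, gamma | $0$ | cycle for all $\eta$ |
| Charbonnier, log-cosh, binary cross entropy | $0$ | cycle for all $\eta$ |

The first three rows are Hessian-dominated with $c=1$. For the Tweedie loss, $\eta_*\sim\beta\log(1/\beta)$ as $\beta\to0$.

Exact Newton's method converges for all $\eta\in(0,1]$ on the Poisson and gamma losses with regular data. It also does so for $p>2$ with distinct inputs.

The proof is in Appendix C. The last row reflects the familiar failure of Newton's method in one dimension. In the two rows above it, the failure is caused by the restriction to trees.

### 5.2 The Role of Regularization

Our cycles replicate each sample arbitrarily many times. This is why no static $\lambda$ prevents them. For the same reason, a fixed lower bound on leaf sizes or leaf Hessians does not help.

The penalty $\lambda|I|$ proposed in [1, Remark A.1] behaves differently. For an $S$-smooth loss, a step $t$ changes the leaf loss by at most $G_It+S|I|t^2/2$. With $t=-\eta G_I/(H_I+\lambda|I|)$, this is nonpositive whenever $\eta\le2\lambda/S$. The choice between the two conventions thus decides whether cross entropy admits a data-independent learning rate that guarantees descent.

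## 6 An Explicit Cycle for Poisson Regression

The following instance can be checked independently of the general theory.

**Example 6.1.** Let $\eta\in(0,1]$ and $\lambda=0$, and choose an integer $n$ with $e^{\eta n/2}>n(n+2)$. For $\eta=0.1$, one can take $n=220$. Use $n+1$ one-hot inputs, all with target $1$, and offsets $\log h_j$, where
$$h_j=\frac{e^{\eta xj}}{1+nx},\qquad j=0,\dots,n.$$
Here $x\in(\frac12,1)$ solves
$$\frac{n}{h_1+\dots+h_n}=1-x .$$
A solution exists because the left side is below $\frac12$ at $x=\frac12$, where $h_n>2n$, and is positive at $x=1$.

The stump isolating input $0$ raises its prediction by $\eta(1/h_0-1)=\eta nx$. It lowers all other predictions by $\eta x$, so it permutes the predictions cyclically.

It remains to check that this stump is selected. Up to an additive constant and the factor $1/N$, isolating input $j$ has score $Z(h_j)$, where $Z(h)=1/h+n^2/(\sum_ih_i-h)$ is convex. Since $h_n>1$,
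$$Z(h_0)=n+1,\qquad Z(h_n)=\frac1{h_n}+ne^{\eta x}(1-x)<n+1 .$$
Input $0$ is therefore the unique best choice. The training loss never changes, although the optimal prediction is the constant $0$.

## Conclusion, Limitations, and Future Work

Newton boosting converges globally at small fixed learning rates exactly when $l''$ is an $A_1$ weight at the scale of the Newton drift. Adding Hessian dominance gives a linear rate, and for stumps both conditions are necessary for that rate.

The results have several limits. They are worst-case statements over datasets and offsets, and we do not claim that the cycles attract nearby trajectories. We identify $\eta_*$ as the exact threshold for all losses only under the round-robin rule. For greedy and optimal trees, the general result is the small-learning-rate dichotomy, and exact thresholds come from cases 2 and 3 of Theorem 4.3. We do not treat $\eta=\eta_*$.

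The exact greedy threshold for irregular Hessians remains open. So does the case of vector-valued predictions, where a condition on matrix weights would be needed.

## References

[1] N. Zozoulenko, D. Falkowski, T. Cass, L. Gonon. Gradient regularized Newton boosting trees with global convergence. arXiv:2605.00581, 2026.

[2] N. Zozoulenko, D. Falkowski, T. Cass, L. Gonon. Affine-invariant cubic Newton with weak learners. arXiv:2610.33516, 2026.

[3] T. Chen, C. Guestrin. XGBoost: A scalable tree boosting system. *KDD*, 2016.

[4] G. Ke et al. LightGBM: A highly efficient gradient boosting decision tree. *NeurIPS*, 2017.

[5] J. Friedman, T. Hastie, R. Tibshirani. Additive logistic regression: A statistical view of boosting. *Annals of Statistics* 28, 2000.

[6] P. Sun, T. Zhang, J. Zhou. A convergence rate analysis for LogitBoost, MART and their variant. *ICML*, 2014.

[7] T. Parnell et al. SnapBoost: A heterogeneous boosting machine. *NeurIPS*, 2020.

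[8] Ł. Delong, M. Lindholm, T. Nazar, H. Zakrisson. Tree-based transformed gradient boosting. arXiv:2612.19355, 2026.

[9] S. P. Karimireddy, S. U. Stich, M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.

[10] R. M. Gower, D. Kovalev, F. Lieder, P. Richtárik. RSN: Randomized subspace Newton. *NeurIPS*, 2019.

[11] B. Muckenhoupt. Weighted norm inequalities for the Hardy maximal function. *Transactions of the AMS* 165, 1972.

[12] V. S. Rychkov. Littlewood–Paley theory and function spaces with $A_p^{\rm loc}$ weights. *Mathematische Nachrichten* 224, 2001.

[13] W. A. Coppel. The solution of equations by iteration. *Proceedings of the Cambridge Philosophical Society* 51, 1955.

[14] R. Schulte, D. Rügamer. Additive model boosting: New insights and path(ologie)s. *AISTATS*, 2025.

[15] B. Goujaud, A. Dieuleveut, A. Taylor. Counter-examples in first-order optimization: A constructive approach. *IEEE Control Systems Letters* 7, 2023.

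[16] Y. Lou, R. Caruana, J. Gehrke. Intelligible models for classification and regression. *KDD*, 2012.

[17] J. de Leeuw, K. Lange. Sharp quadratic majorization in one dimension. *Computational Statistics & Data Analysis* 53, 2009.

## A Convergence Proofs

We call $\ell=l(o+\cdot,y)$ a **sample loss**, and write $D_\phi(t)=\phi(t)-\phi(0)-t\phi'(0)\ge0$. Leaf losses are closed under translation, so it suffices to test Definition 3.1 at $s=0$. With $w=w_\phi(0)$,
$$\phi(\eta w)-\phi(0)=D_\phi(\eta w)-\eta w^2\phi''(0).\tag{4}$$
By convexity and continuity, the inequality in Definition 3.1 holds for all $\phi$ exactly when $0\le\eta\le\eta_*$.

Replacing $l(u,y)$ by $l(-u,y)$ and negating the offsets negates the iterates and preserves all constants. We call this *reflecting* the loss.

If $\phi$ has a minimizer $m$, then $w_\phi(s)=-(s-m)+o(s-m)$. Hence
$$\phi(s+\eta w_\phi(s))-\phi(s)=\tfrac12\eta(\eta-2)\phi''(m)(s-m)^2+o\big((s-m)^2\big).\tag{5}$$
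Some leaf loss has a minimizer. Indeed, add a sample loss with positive derivative at $0$ to one with negative derivative at $0$. Both are bounded below, so the sum tends to infinity in both directions.

### A.1 Proof of the Characterization

**Lemma A.1.**

1. If $A<\infty$, then $D_\phi(t)\le\frac A2t^2\phi''(0)$ for all leaf losses and all $|t|\le R$.
2. Suppose $D_\ell(t)\le Ct^2\ell''(0)$ for all sample losses and all $|t|\le2\delta$. Then on each interval of length at most $\delta$, the mean of $l''(\cdot,y)$ is at most $4C$ times its minimum. If also $R<\infty$, then $A<\infty$.

*Proof.* For the first part, integrate $|\ell'(s)-\ell'(0)|\le A|s|\ell''(0)$ and sum over the samples.

For the second, monotonicity of $\ell'$ gives $t(\ell'(t)-\ell'(0))\le D_\ell(2t)\le4Ct^2\ell''(0)$ for $|t|\le\delta$. So the mean of $\ell''$ between $0$ and $t$ is at most $4C\ell''(0)$. Apply this on both sides of a point where $l''(\cdot,y)$ attains its minimum on the interval.

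Now take two adjacent intervals of equal length at most $\delta/2$. Applying the bound to their union shows that their means differ by a factor of at most $8C$. Cutting an interval of length at most $R$ into $n=\lceil2R/\delta\rceil$ equal pieces gives $A\le(8C)^n$. ∎

*Proof of Theorem 3.3.* Equation (5) gives $\eta_*\le2$, and (4) gives $\eta_*\ge\eta_\circ$.

The direction $w_\phi$ is a convex combination of the directions of the samples, so $|w_\phi|\le R$. If $A<\infty$ and $\eta\le1$, then (4) and Lemma A.1 give
$$\phi(0)-\phi(\eta w_\phi(0))\ge\eta\Big(1-\frac{A\eta}2\Big)\Delta_\phi(0).\tag{6}$$
Hence $\eta_*\ge\min\{1,2/A\}$. If $R=\infty$, the two parts of Lemma A.1 also give $2/A\le\eta_\circ\le4/A$.

Let $R_+=\sup(-l'/l'')$ and $R_-=\sup(l'/l'')$. Both are positive, and $R=\max\{R_+,R_-\}$. If $R_-<\infty$, then $\ell''\ge\ell'/R_-$. Any sample loss with $\ell'(0)>0$ then satisfies $\ell'(t)\ge\ell'(0)e^{t/R_-}$ for $t\ge0$, so
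$$D_\ell(t)/t^2\to\infty\qquad(t\to+\infty).\tag{7}$$
In particular, $R<\infty$ implies $\eta_\circ=0$.

For necessity, suppose that $\eta:=\eta_*>0$. By scaling and continuity, (4) is nonpositive for all positive real combinations of sample losses. Take sample losses $\ell,\chi$ with directions $v_0=w_\ell(0)$ and $v=w_\chi(0)$. Let $w\ne v$ satisfy $(w-v_0)/(v-w)\ge0$, and set
$$\phi=\ell+\frac{\ell''(0)}{\chi''(0)}\,\frac{w-v_0}{v-w}\,\chi .$$
Then $w_\phi(0)=w$ and $\phi''(0)=\ell''(0)\frac{v-v_0}{v-w}$. Since $D_\chi\ge0$, equation (4) yields
$$D_\ell(\eta w)\le\eta w^2\ell''(0)\,\frac{v-v_0}{v-w}.\tag{8}$$
We let $v\to R_+$ when $w\ge v_0$, and $v\to-R_-$ otherwise. There are three cases.

*Both radii are infinite.* Then (8) gives $D_\ell(t)\le t^2\ell''(0)/\eta$ for all $t$. Thus $\eta_\circ\ge\eta_*$, and $A\le4/\eta_\circ<\infty$.

*Exactly one radius is infinite.* After reflecting, $R_+=\infty$ and $R_-<\infty$. Choose $\ell$ with $\ell'(0)>0$, so that $v_0<0$. Then (8) gives $D_\ell(t)\le t^2\ell''(0)/\eta$ for all $t>0$. This contradicts (7), so the case cannot occur.

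*Both radii are finite.* Let $R_0=\min\{R_+,R_-\}$. For $|w|\le R_0/2$, the limit of the fraction in (8) is at most $4R/R_0$. Lemma A.1 applies with $C=4R/(R_0\eta)$ and $\delta=\eta R_0/4$, and gives $A<\infty$.

Thus $\eta_*>0$ implies $A<\infty$. If moreover $R=\infty$, we are in the first case and $\eta_*=\eta_\circ$. This equality also holds when $\eta_*=0$, because $0\le\eta_\circ\le\eta_*$. ∎

### A.2 Proof of the Global Rate

*Proof of Theorem 3.4.* Fix a leaf loss, and write $\Delta=\Delta_\phi(0)$ and $e(\eta)=\phi(0)-\phi(\eta w_\phi(0))$. We claim that
$$e(\eta)\ge\kappa\eta(1-\eta/\eta_*)\Delta\qquad(0<\eta<\eta_*).\tag{9}$$
If $R=\infty$, this follows from (4) and $\eta_*=\eta_\circ$.

If $R<\infty$, then (6) gives $e(\eta)\ge\eta\Delta/2$ for $\eta\le1/A$. For $1/A<\eta<\eta_*$, concavity of $e$ and $e(\eta_*)\ge0$ give
$$e(\eta)\ge\frac{\eta_*-\eta}{\eta_*-1/A}\cdot\frac\Delta{2A}\ge\frac{\eta}{4A}\Big(1-\frac\eta{\eta_*}\Big)\Delta,$$
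where we used $\eta<2$. This proves (9).

The regularized step in leaf $I$ is a Newton step with learning rate $\eta H_I/(H_I+\lambda)\le\eta$. Applying (9) at this rate and summing over the leaves gives (3). The linear rate follows from (1), (2) and (3).

Now let the dataset be regular. Since $L$ is strictly convex and has a minimizer, its sublevel sets are compact. The sample Hessians therefore stay between positive constants along the run. By (3), $\Gamma_k\to0$, and hence $F_{k+1}-F_k\to0$.

Let $I$ be one side of any split, or the whole dataset if no split exists. Under each rule, $N\Gamma_k\ge G_I^2/(H_I+\lambda)$ holds at least once in every $q$ consecutive iterations. By uniform continuity, $G_I\to0$ along the whole sequence. The indicators of these sets span $\mathcal H$, so $\nabla L(F_k)\to0$. Compactness now gives $L(F_k)\to L_\star$. ∎

*Proof of Proposition 3.6.* Choose $\ell$ and $t_0\ne0$ with $\eta D_\ell(t_0)>t_0^2\ell''(0)$. Take $n+1$ distinct inputs with losses $\ell(jt/n+\cdot)$, $j=0,\dots,n$. The damped Newton step along $v=(1,-\frac1n,\dots,-\frac1n)$ is $\alpha_n(t)v$, where
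$$\alpha_n(t)=\eta\,\frac{\frac1n\sum_{j=1}^n\ell'(jt/n)-\ell'(0)}{\ell''(0)+\frac1{n^2}\sum_{j=1}^n\ell''(jt/n)}.$$
As $n\to\infty$, $\alpha_n(t_0)/t_0\to\eta D_\ell(t_0)/(t_0^2\ell''(0))>1$. For fixed $n$, $\alpha_n(t)/t\to\eta/2<1$ as $t\to0$.

For large $n$ there is therefore $t\ne0$ with $\alpha_n(t)=t$. This step permutes the positions $jt/n$ cyclically. Take the lines spanned by the successive cyclic shifts of $v$. The orbit is periodic and each step is nonzero, so $\inf_k\Theta_k>0$. ∎

## B Construction of the Cycles

For a fixed leaf loss $\phi$, write $T(s)=s+\eta w_\phi(s)$ and $\Delta=\Delta_\phi$. A leaf consisting of $n$ copies of $\phi$ at position $s$ moves by
$$t_n(s)=-\frac{\eta\,\phi'(s)}{\phi''(s)+\lambda/n}.$$

### B.1 Two Kinds of Orbit

**Lemma B.1.** Let $\eta_*<\eta<2$, $\lambda\ge0$ and $d\ge1$. After possibly reflecting, there are a leaf loss $\phi$ with minimizer $m$ and points $a<m<b=T(a)$ such that
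$$\phi(a)=\phi(b),\qquad T(s)\le b\quad\text{for }s\in[a,m].\tag{10}$$
Moreover, along a sequence $n\to\infty$ there are $z_n\to a$ for which $t=t_n(z_n)>0$ and $s_j=z_n+jt/n$ satisfy
$$\sum_{j=1}^n\phi'(s_j)=\frac t{\eta n}\Big(\sum_{j=1}^n\phi''(s_j)+\frac\lambda{nd}\Big).\tag{11}$$

*Proof.* Since $\eta>\eta_*$, there is $\phi$ for which $\psi=\phi\circ T-\phi$ is positive somewhere. Along that step $\phi$ first decreases and then increases, so it has a minimizer $m$ and compact sublevel sets.

Let $U=\{\psi>0\}$, and let $a_0$ minimize $\phi$ over the closure of $U$. By (5), $\psi<0$ on a punctured neighbourhood of $m$. Hence $a_0\ne m$, and after reflecting $a_0<m$. Fix $a_1\in(a_0,m)$ with $\psi(a_1)<0$. By the choice of $a_0$ and continuity, $\psi\le0$ on $[a_0,m]$.

For $z\in\mathbb R$, with $t=t_n(z)$ and $s_j=z+jt/n$, define
$$\psi_n(z)=\frac tn\sum_{j=1}^n\phi'(s_j)-\frac{t^2}{\eta n^2}\Big(\sum_{j=1}^n\phi''(s_j)+\frac\lambda{nd}\Big).$$
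The first term is a Riemann sum and the second is $\mathcal O(1/n)$. Thus $\psi_n\to\psi$ uniformly on compact sets.

For each $u\in U$ near $a_0$, the function $\psi_n$ has a zero in $(u,a_1)$ for all large $n$. Let $u\to a_0$ and pass to a subsequence. This gives zeros $z_n\to a\in[a_0,a_1]$. They satisfy (11), and $\psi(a)=0$.

Hence $b=T(a)>a$ satisfies $\phi(b)=\phi(a)$, which forces $b>m$. For $s\in[a,m]$ we have $\phi(T(s))\le\phi(s)\le\phi(b)$, so $T(s)\le b$. ∎

**The dataset.** Let the inputs be the $d(n+1)$ standard basis vectors of $\mathbb R^{d(n+1)}$. Assign $d$ inputs to each position $s_0,\dots,s_n$. An input $x$ at position $s_j$ carries $n$ copies of the samples of $\phi$, with offsets increased by $s_j$. Its total loss is $n\phi(s_j+F(x))$, so the dataset is regular.

Consider the tree that isolates the $d$ inputs at $s_0$ and keeps all others in one leaf. The isolated inputs move by $t$, to $s_n$. By (11), the remaining leaf moves by
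$$-\eta\,\frac{nd\sum_{j\ge1}\phi'(s_j)}{nd\sum_{j\ge1}\phi''(s_j)+\lambda}=-\frac tn .$$
The positions are therefore permuted cyclically. If this tree is used at every iteration, the iterates have period $n+1$ and constant loss. That loss exceeds $L_\star$ because the minimizer is unique.

*Proof of Theorem 4.1.* Take $d=1$, and index the features so that feature $j$ isolates the input starting at $s_j$. At iteration $k$, input $k\bmod(n+1)$ is at $s_0$. The round-robin rule thus uses the required tree. ∎

**Lemma B.2.** If a leaf loss rebounds at rate $\eta<2$, then greedy and optimal trees cycle for all $d$ and $\lambda$.

*Proof.* Let $a<b$ witness the rebound. Then $\phi'(a)<0<\phi'(b)$, so $\phi$ has a minimizer $m\in(a,b)$. For large $n$, the map $T_n(s)=s+t_n(s)$ satisfies $T_n(a)>b$ and $T_n(b)<a$.

Choose $a'\in(a,m)$ with $T_n(a')=b$. Then $T_n(T_n(a'))<a'$. Since $|T_n'(m)|<1$, we have $T_n(T_n(s))>s$ just to the left of $m$. Hence $T_n(T_n(z))=z$ for some $z\in(a',m)$, and $T_n(z)>z$.

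Take two inputs, each with $n$ copies of $\phi$, at positions $z$ and $T_n(z)$. Their gradients have opposite signs, so separating them strictly increases the score. Both rules separate them, and they exchange positions at every iteration. ∎

### B.2 Selection of the Required Tree

In this subsection $\phi,a,m,b$ are given by Lemma B.1. Set
$$g=|\phi'(a)|,\qquad V=\phi(a)-\phi(m),\qquad E=g(b-a)=\eta\Delta(a).$$
By convexity, $V\le g(m-a)\le E$.

**Lemma B.3.** If $\Delta(s)<\Delta(a)$ for all $s\in(m,b]$, then greedy and optimal trees of depth $d$ cycle.

*Proof.* For $s\in[a,m]$, (10) gives $\eta\Delta(s)=|\phi'(s)|(T(s)-s)\le g(b-s)$, with equality at $a$. Together with the hypothesis, this shows that
$$\Delta'(a)<0,\qquad \Delta(s)<\Delta(a)\quad\text{for }s\in(a,b].\tag{12}$$

On our dataset, every nontrivial split separates one input from the others in its node. A tree of depth at most $d$ is thus described by a set $P$ of at most $d$ isolated inputs.

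Let $|P|<d$, and let $G$ and $H$ be the sums of $\phi'$ and $\phi''$ over the positions of the inputs outside $P$. Isolating one more input, at position $s$, changes the score by $\frac nN\Psi_P(s)$, where
$$\Psi_P(s)=\frac{\phi'(s)^2}{\phi''(s)+\lambda/n}+\frac{(G-\phi'(s))^2}{H-\phi''(s)+\lambda/n}-\frac{G^2}{H+\lambda/n}.$$
The positions stay in a fixed compact set, so $H$ is of order $n$. By (11), $G=\mathcal O(1)$. Since $\phi\in C^3$, it follows that $\Psi_P\to\Delta$ in $C^1$ on compact sets, uniformly in $P$.

By (12), there is $\delta>0$ such that $\Delta'<0$ on $[a-\delta,a+\delta]$ and $\Delta<\Delta(a)$ on $[a+\delta,b+\delta]$. Also $s_0\to a$ and $s_n\to b$. For large $n$, each $\Psi_P$ therefore has its unique maximum over $[s_0,s_n]$ at $s_0$, and this maximum is positive.

Whenever $|P|<d$, some input at $s_0$ lies outside $P$. The greedy rule therefore isolates exactly the $d$ inputs at $s_0$. Any other set can be strictly improved, by adding such an input or by exchanging it for a member at another position. So the optimal rule makes the same choice. The next state is a permutation of the current one, and the argument repeats. ∎

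**Lemma B.4.** If $\phi''$ is convex and $\eta\le1$, then $\Delta<\Delta(a)$ on $(m,b]$.

*Proof.* On $[a,m)$, (10) says that $\phi''(s)/|\phi'(s)|\ge\eta/(b-s)$. Integrating gives $|\phi'(s)|\le g\big(\frac{b-s}{b-a}\big)^\eta$. Integrating again and using $m<b$ gives $V<E/(1+\eta)$.

Next, $\phi''(a)=\eta g/(b-a)$ is less than $g/(m-a)$, which is the mean of $\phi''$ on $[a,m]$. So $\phi''$ exceeds $\phi''(a)$ somewhere in $(a,m)$. Being convex, it is increasing on $[m,b]$. For $s\in(m,b]$,
$$\phi'(s)^2=2\int_m^s\phi'\phi''\le2V\phi''(s).$$
Hence $\Delta(s)\le2V<\frac{2\eta}{1+\eta}\Delta(a)\le\Delta(a)$. ∎

The next lemma handles arbitrary Hessians. If $\phi''$ were too small at a point of $(m,b]$, adding a suitable translate of $\phi$ would create a rebound.

**Lemma B.5.** Suppose that no leaf loss rebounds at a given rate $\theta\in(0,1]$, and that $\eta<\theta^3/1600$. Then $\Delta<\Delta(a)$ on $(m,b]$.

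*Proof.* Fix $s\in(m,b]$, and set $v=\phi'(s)$ and $K=40/\theta$. It suffices to prove $\Delta(s)\le K^2E/\theta$, since
$$K^2E/\theta=1600\,\eta\,\theta^{-3}\Delta(a)<\Delta(a).$$

*Case $v\le K^2g$.* We have $a+\theta w_\phi(a)>b\ge s$. As there is no rebound, $\theta v/\phi''(s)\le s-a\le b-a$. Thus $\Delta(s)\le v(b-a)/\theta\le K^2E/\theta$.

*Case $v>K^2g$.* Put $\sigma=V/g\le m-a$ and $\delta=KV/v<\sigma/K$. We proceed in three steps.

First we find a point of small curvature to the left of $s$. The interval $[s-2\delta,s-\delta]$ lies in $[a,s)$. For $x$ in this interval, convexity gives $\phi'(x)(s-x)\le\phi(s)-\phi(x)\le V$. Hence
$$-v/K\le-g\le\phi'(x)\le V/\delta=v/K .$$
By the mean value theorem, the interval contains a point $u$ with $\phi''(u)\le2v/(K\delta)$. Let $\tau=s-u$, so that $0<\tau\le2\delta\le\sigma/4$.

Second we find a stretch on which $\phi$ is nearly linear. The intervals
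$$\{x\in[a,m):\ 2^{-j-1}g<|\phi'(x)|\le2^{-j}g\},\qquad j\ge0,$$
partition $[a,m)$. If all were shorter than $\sigma/2$, we would get $V=\int_a^m|\phi'|<g\sigma=V$. So there are a closed interval $J$ of length $\sigma/2$ and a positive multiple $\chi$ of $\phi$ with
$$-2v/3\le\chi'\le-v/3\quad\text{on }J.$$
In particular, $\int_J\chi''\le v/3$. Averaging over $x$ in the left half of $J$ gives a point with $x,x+\tau\in J$ and
$$\chi''(x)+\chi''(x+\tau)\le\frac{8v}{3\sigma}<\frac{3v}{K\delta}.$$

Third we combine the two. Let $\Phi=\phi+\chi(\cdot-u+x)$. Then
$$\Phi'(u)\le v/K-v/3\le-v/4,\qquad \Phi'(s)\ge v/3 .$$
Suppose that $\phi''(s)\le2v/(K\delta)$. Then $\Phi''(u)$ and $\Phi''(s)$ are both less than $5v/(K\delta)$. At both points,
$$\theta|w_\Phi|>\theta K\delta/20=2\delta\ge s-u,$$
so $\Phi$ rebounds at rate $\theta$. The inequalities are strict, so they persist when the coefficient of $\phi$ in $\chi$ is replaced by a nearby rational. Clearing the denominator gives a leaf loss that rebounds, a contradiction.

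Hence $\phi''(s)>2v/(K\delta)$, and $\Delta(s)<Kv\delta/2=K^2V/2\le K^2E/\theta$. ∎

*Proof of Theorem 4.3.* For case 1, Theorem 3.3 gives $\eta_*=0$. If rebounds occur at every rate in $(0,1]$, apply Lemma B.2 with $\eta_0=1$. Otherwise, choose a rate $\theta\in(0,1]$ without rebounds and set $\eta_0=\theta^3/1600$. Lemmas B.1, B.5 and B.3 then give the cycle.

Case 2 follows from Lemmas B.1, B.4 and B.3, since $\phi''$ is a sum of convex functions.

The first claim of case 3 is Lemma B.2. For the second, take a leaf loss with minimizer $0$. Its derivative is bounded, so $\phi''$ is integrable and
$$\liminf_{s\to\infty}s\big(\phi''(s)+\phi''(-s)\big)=0 .$$
Since $|\phi'(\pm s)|$ is increasing in $s>0$, there is $s$ with $\eta|w_\phi(\pm s)|>2s$ for both signs. This is a rebound. ∎

### B.3 Distinct Inputs

*Proof of Proposition 4.5.* Take $M$ copies of the cycling dataset, which has $N$ samples. Add a feature that numbers the $MN$ samples consecutively, copy by copy. The inputs are now distinct, and the stumps on the new feature span $\mathcal H$.

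Suppose the current predictions agree with the original orbit on each copy. Stumps on the old features keep their scores. A stump on the new feature is refined by a partition into $M-1$ whole copies and $N$ singletons. For $\lambda=0$, refining a partition cannot decrease its score, by Cauchy–Schwarz. So this stump scores at most the score of the unsplit tree plus $\mathcal O(1/M)$.

At each of the finitely many states of the orbit, the original stump strictly beats the unsplit tree. For large $M$ it is therefore still selected. Every step is nonzero, so (1) gives $\inf_k\Theta_k>0$. ∎

*Proof of Corollary 4.6.* Theorems 3.3 and 3.4 show that statement 2 implies statement 1.

Assume statement 1. On a one-sample dataset we have $\Theta_0=1$, and by convexity the first step decreases the loss by at most $\eta(l')^2/l''$. Thus $l$ is Hessian-dominated with $c=\rho/\eta$.

If $A=\infty$, Proposition 4.5 gives a dataset and a rate $\eta'<\eta$ at which the first step is nonzero and leaves the loss unchanged. The first tree does not depend on the learning rate. By strict convexity, the step at rate $\eta$ increases the loss, contradicting statement 1. ∎

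## C Calculations for Standard Losses

This appendix proves Proposition 5.1. All convergence entries in the table follow from Theorem 3.4.

**Exponential loss.** A leaf with a single label has a monotone loss, which every Newton step decreases. Any other leaf loss is a multiple of a translate of $\cosh$, and $|s-\eta\tanh s|\le|s|$ for $\eta\le2$. So $\eta_*=2$. Also $(l')^2/l''=l$.

**Power losses.** For $\ell(r)=(1+r^2)^{p/2}$,
$$\frac{\ell'(r)}{\ell''(r)}=r\,\frac{1+r^2}{1+(p-1)r^2}.\tag{13}$$
Hence $R=\infty$ and $\eta_*=\eta_\circ$.

Let $1<p\le2$. Then $\ell$ is concave as a function of $r^2$, which gives the standard majorization [17]
$$\ell(r+t)-\ell(r)-t\ell'(r)\le\frac{\ell'(r)}{2r}t^2,$$
with equality at $t=-2r$. Therefore $\eta_\circ=\inf_r2r\ell''(r)/\ell'(r)=2(p-1)$.

If $\eta>2(p-1)$, then (13) shows that $\ell$ rebounds between $-r$ and $r$ for large $r$, and Theorem 4.3(3) applies. Equation (13) also gives $(\ell')^2/\ell''\ge r\ell'(r)\ge\ell(r)-\ell(0)$.

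Let $p>2$. Then $D_\ell(t)/t^2\to\infty$, so $\eta_*=0$ and Theorem 4.3(1) applies. For $p=4$, the function $\ell''=4+12r^2$ is convex, and Theorem 4.3(2) applies. By (13), an exact Newton step on distinct inputs multiplies each residual by a factor in $[0,1-\eta/(p-1)]$.

**Poisson and gamma losses.** Here $R=\infty$, and exponential growth gives $\eta_\circ=0$. The Hessians are convex, so Theorem 4.3(2) applies.

On a regular dataset, exact Newton's method acts on each input separately. Up to translation and reflection, it is the map $s\mapsto s-\eta(1-e^{-s})$. This map increases every $s<0$ and sends every $s\ge0$ into $[0,s]$. Each orbit is thus bounded and eventually monotone, and converges to the unique fixed point $0$.

**Tweedie loss.** Put $\alpha=2-\xi$ and $\bar\alpha=\xi-1$, so that $\alpha+\bar\alpha=1$. Then
$$l'=e^{\alpha u}-ye^{-\bar\alpha u},\qquad l''=\alpha e^{\alpha u}+\bar\alpha ye^{-\bar\alpha u}.$$
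So $l''$ is convex, $R=1/\beta$ and $|l'''|\le l''$. Cycles above $\eta_*$ follow from Theorem 4.3(2).

For the lower bound, let $x=\log(1/\beta)$ and $\eta=\beta x$. Every leaf step $t$ satisfies $|t|\le x$, so
$$D_\phi(t)\le\phi''(0)\big(e^{|t|}-1-|t|\big)\le\phi''(0)\,t^2\,\frac{e^x-1-x}{x^2}\le\phi''(0)\,t^2\,\frac{e^x}x=\frac{\phi''(0)\,t^2}\eta.$$
By (4), $\eta_*\ge\beta\log(1/\beta)$.

For $y>0$, the loss is a multiple of a translate of $\phi=P/\alpha+Q/\bar\alpha$, where $P=e^{\alpha s}$ and $Q=e^{-\bar\alpha s}$. For the upper bound, reflect $\phi$ if necessary so that $\bar\alpha=\beta$. Fix $\epsilon>0$ and let $\beta\to0$.

At $s=-(1+\epsilon)x$ we have $Q\to1$ and $P=o(\beta)$, so $w_\phi(s)\sim1/\beta$. A step with $\eta=(1+3\epsilon)\beta x$ lands at $(2\epsilon+o(1))x$. It raises $P/\alpha$ by $e^{(2\epsilon+o(1))x}$ and lowers $Q/\bar\alpha$ by $\mathcal O(x)$, so it increases $\phi$. Hence $\eta_*\sim\beta x$.

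For Hessian dominance, expand to get
$$(\phi')^2-\phi''\cdot\big(\phi-\phi(0)\big)=\frac{\alpha P+\bar\alpha Q-PQ}{\alpha\bar\alpha}.$$
This is nonnegative by the weighted AM–GM inequality, since $P^\alpha Q^{\bar\alpha}=PQ$. For $y=0$ we have $(l')^2/l''=l$.

**Lipschitz losses.** The Charbonnier, log-cosh and binary cross entropy losses are Lipschitz. They cycle at every rate in $(0,2)$ by Theorem 4.3(3), and Theorem 3.4 then forces $\eta_*=0$. ∎
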